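# Matching Bounds on History Stack Size for Efficient Output-Feedback Identification of Fully Actuated Second Order Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback concurrent learning identifies a second order linear system from $M$ stored integral equations. This paper bounds the accuracy that such a history stack can retain under small position noise. The system is fully actuated, with $n\ge2$ degrees of freedom and a normalized frequency response of dynamic range at most $\kappa$. Each entry uses one scalar window with a square-integrable second derivative, which may depend on the plant and on the noise-free trajectory. Whenever $(4k-1)n+4(k-1)\le M<4kn$ for an integer $k\ge1$, the worst-case ratio of the best achievable first-order standard deviation to the Cramér–Rao bound is exactly $\coth\big(k\log\frac{\kappa+1}{\kappa-1}\big)$. Although $3n$ entries suffice for the rank condition, order $n\min\{n,\kappa\}$ entries are necessary and sufficient to guarantee any fixed ratio above one.

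## I. Introduction

Classical adaptive estimators need persistent excitation to recover the parameters of a plant [1]. Concurrent learning (CL) replaces this requirement with a rank condition on a stack of recorded data [2], and its integral form avoids state derivatives [3]. For second order linear systems, Kamalapurkar [4] also dispenses with velocity measurements, by integrating the dynamics twice over sliding intervals. A nonlinear extension with ultimate error bounds appears in [5]. In [4], noise is examined through simulation, with hand-tuned intervals and stack sizes. The analysis of noise and the choice of intervals are left open.

The equations stored in [4] are instances of the modulating function method [6]. Variance formulas and covariance weighting for a given family of test functions are developed in [7] and [8]. The support of the test functions is optimized in [9], where their number is chosen empirically. Instrumental variable methods can be efficient if the instruments are matched to the plant [10], [11]. These results do not determine how many entries a stack needs. The question is nontrivial because each entry applies the same scalar window to all $n$ equations of motion, whereas different modes favor different windows.

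In this paper, that question is studied for fully actuated systems, to first order in the noise. The loss of a stack is the largest factor by which its standard deviation exceeds the Cramér–Rao bound, over all linear functions of the parameters. Let $\kappa>1$ bound the dynamic range of the plant, which is the reciprocal damping ratio for a unit-frequency underdamped oscillator. Let

$$\tau\triangleq\log\frac{\kappa+1}{\kappa-1},\qquad M_k\triangleq(4k-1)n+4(k-1).$$

Three results are obtained for windows with square-integrable second derivatives.

1. If $2k\le n$, no choice of fewer than $4kn$ windows guarantees a loss below $\coth(k\tau)$, even with knowledge of the plant and the noise-free trajectory.
2. At most $M_k$ windows, computed from the position record without knowledge of the plant, achieve a loss of at most $\coth(k\tau)$.
3. At most $M_n=4n^2+3n-4$ plant-dependent windows lose nothing.

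To the best of our knowledge, no such lower bound is available for CL or for modulating functions. Several ingredients are classical. Variances are expressed through orthogonal projections, as in [12]. The constant for $k=1$ is the Kantorovich constant of least-squares theory [13]. The upper bound adapts the Chebyshev estimate for conjugate gradients, and the frequencies in the lower bound correspond to the Chebyshev extremal points that make that estimate sharp [14], [15]. That sharpness concerns Krylov subspaces only. The lower bound here must hold for every subspace of windows, and it is obtained by averaging over the modes of a single plant.

Section II defines the loss. Sections III and IV construct the windows and the worst-case experiment. Section V proves the bounds, Section VI evaluates them, and Section VII lists the remaining questions.

## II. Error System and Efficiency Loss

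Consider the system

$$\dot p=q,\qquad \dot q=A_1p+A_2q+Bu,\qquad y=p+e \tag{1}$$

on $[0,L]$. Here $p,q,u\in\mathbb R^n$, the matrix $B$ is invertible, the input is bounded and known, and $e$ is measurement noise. The unknown vector is $\theta\triangleq\operatorname{vec}[A_1\ A_2\ B]\in\mathbb R^{3n^2}$. Let $z\triangleq[p^T\ q^T\ u^T]^T$. An *experiment* consists of a plant, a horizon $L$, and a trajectory with $\int_0^Lzz^T\succ0$.

The inner product and norm of $L^2(0,L)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The operator $\partial$ is the distributional derivative on $(0,L)$. The space $H_0^2$ consists of the scalar functions in $H^2(0,L)$ that vanish, together with their first derivatives, at both endpoints. For a space $\Psi$ of scalar functions, $\Psi^n$ denotes the vector functions with components in $\Psi$. Let

$$D(s)\triangleq B^{-1}(s^2I-sA_2-A_1),\qquad \mathcal D\triangleq D(\partial),\qquad \mathcal D^*\triangleq D(-\partial)^T,$$

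so that $\mathcal Dp=u$. Every $\xi\in(H_0^2)^n$ is the zero-state response of a linear system to the input $\mathcal D^*\xi$. Hence $\|\mathcal D^*\xi\|$ is an equivalent norm on $(H_0^2)^n$.

**Definition 1.** A plant has *dynamic range at most* $\kappa$ if, for some $a>0$, the singular values of $D(\mathrm i\omega)/(1+\omega^2)$ lie in $[a,\kappa a]$ for all $\omega\in\mathbb R$.

For example, $\ddot p+2\zeta\dot p+p=u$ with $0<\zeta<1$ has dynamic range $1/\zeta$.

Linearly independent windows $\psi_1,\dots,\psi_M\in H_0^2$, with span $\Psi$, generate the history stack

$$\mathcal F_j\triangleq\int\ddot\psi_jy,\qquad \mathcal G_j\triangleq\Big[\int\psi_jy^T,\ -\!\int\dot\psi_jy^T,\ \int\psi_ju^T\Big]\otimes I_n. \tag{2}$$

The stack of [4] has this form, with each $\psi_j$ a translate of the convolution of two rectangular pulses. The second derivative of that trapezoid consists of point masses. As a result, $\mathcal F_j$ reads individual samples of $y$ and has infinite variance under white noise. One more sliding integration places the window in $H_0^2$. The class (2) includes this repair and every other window shape of the same smoothness.

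Let $(\mathcal F,\mathcal G)$ collect the entries, and let $(\mathcal F^0,\mathcal G^0)$ be their noise-free values. Integration by parts gives the error system

$$\mathcal F-\mathcal G\theta=\mathcal R_\theta e,\qquad(\mathcal R_\theta e)_j\triangleq\int(\ddot\psi_jI+\dot\psi_jA_2-\psi_jA_1)e. \tag{3}$$

For a parameter increment $\delta=\operatorname{vec}\Delta$, let $f_\delta\triangleq B^{-1}\Delta z$. Since $B$ is invertible, $\delta\mapsto f_\delta$ is a linear bijection onto $Z_2^n$, where

$$Z_d\triangleq\operatorname{span}\{\partial^jp_l:\ 0\le j\le d,\ 1\le l\le n\}.$$

Define

$$\|f\|_\Psi\triangleq\sup_{0\ne\xi\in\Psi^n}\frac{|\langle\xi,f\rangle|}{\|\mathcal D^*\xi\|},\qquad\|f\|_*\triangleq\|f\|_{H_0^2},$$

where the second expression means the same supremum with $\Psi=H_0^2$. Define symmetric matrices by $\delta^T\mathcal I_\Psi\delta=\|f_\delta\|_\Psi^2$ and $\delta^T\mathcal I\delta=\|f_\delta\|_*^2$.

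By the Riesz theorem, there is a unique $\xi_f\in(H_0^2)^n$ such that

$$\langle\mathcal D^*\xi_f,\mathcal D^*\xi\rangle=\langle f,\xi\rangle,\qquad\forall\xi\in(H_0^2)^n. \tag{4}$$

Thus $\mathcal D\mathcal D^*\xi_f=f$ and $\|f\|_*=\|\mathcal D^*\xi_f\|$. Every solution of $\mathcal Dv=f$ has $\|v\|\ge\|f\|_*$, so that

$$\delta^T\mathcal I\delta=\min\{\|v\|^2:\mathcal Dv=f_\delta\}.$$

The solutions $v$ are the sensitivities of $p$ to the increment $\delta$ combined with an arbitrary change of the initial state. Hence $\mathcal I^{-1}$ is the Cramér–Rao bound for the complete record, under unit white noise and with unknown initial state.

An estimator $\hat\theta=h(\mathcal F,\mathcal G)$ is called *regular* if $h$ is continuously differentiable near $(\mathcal F^0,\mathcal G^0)$ and $h(\mathcal G\vartheta,\mathcal G)=\vartheta$ for $(\vartheta,\mathcal G)$ near $(\theta,\mathcal G^0)$. For a fixed full-rank stack, the update law in [4] converges to the least-squares solution, which is regular. The following lemma shows that $\mathcal I_\Psi^{-1}$ measures the best accuracy available from a stack.

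**Lemma 1.** *Let $\mathcal G^0$ have full column rank.*

*(a) Every regular estimator satisfies $\hat\theta-\theta=\Lambda e+o(\|e\|)$, with $\Lambda$ linear and $\Lambda\Lambda^*\succeq\mathcal I_\Psi^{-1}$. Weighted least squares attains equality. The same holds for windows computed from $y$ by a map $L^2\to H_0^2$ that is continuous at $y=p$, with $\Psi$ evaluated at $y=p$.*

*(b) Fix the windows and a vector $c\ne0$. As $\varepsilon\to0$, there are two trajectories, of plants tending to $\theta$ and with noises of norm at most $\varepsilon$, that produce the same stack and whose values of $c^T\theta$ differ by $(2-o(1))\varepsilon(c^T\mathcal I_\Psi^{-1}c)^{1/2}$.*

*Proof.* For $w=(w_1,\dots,w_M)\in\mathbb R^{nM}$, let $\xi\triangleq\sum_j\psi_jB^Tw_j$, which ranges over $\Psi^n$. Then $\mathcal R_\theta^*w=\mathcal D^*\xi$ and $w^T\mathcal G^0\delta=\langle\xi,f_\delta\rangle$. Consequently,

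$$C\triangleq\mathcal R_\theta\mathcal R_\theta^*\succ0,\qquad\mathcal I_\Psi=(\mathcal G^0)^TC^{-1}\mathcal G^0. \tag{5}$$

Let $K$ be the derivative of $h$ with respect to $\mathcal F$ at $(\mathcal F^0,\mathcal G^0)$. Regularity gives $K\mathcal G^0=I$, and (3) gives

$$\hat\theta-\theta=h(\mathcal G\theta+\mathcal R_\theta e,\mathcal G)-h(\mathcal G\theta,\mathcal G)=K\mathcal R_\theta e+o(\|e\|).$$

Under continuous window selection, $\mathcal G$ and $\mathcal R_\theta$ change by $o(1)$, so the expansion is unaffected. The Gauss–Markov inequality gives $KCK^T\succeq\mathcal I_\Psi^{-1}$, with equality for least squares weighted by $C^{-1}$. Evaluating $C$ at the unweighted estimate leaves the first-order term unchanged. This proves (a).

For (b), let $\theta'=\theta\pm\delta$ with $\delta$ small. By (5) and continuity, the equation $\mathcal R_{\theta'}e'=\mathcal F^0-\mathcal G^0\theta'$ has a solution with $\|e'\|^2=(1+o(1))\delta^T\mathcal I_\Psi\delta$. The solution can be taken smooth, because smooth functions are dense and $\mathcal R_{\theta'}$ maps onto a finite-dimensional space.

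Let $p'\triangleq p-e'$, and let $u'$ be the input that drives the plant $\theta'$ along $p'$. The measured position is then $p$. Applying (3) to this trajectory gives $B'\int\psi_ju'=B'\int\psi_ju$ for all $j$. Its stack is therefore $(\mathcal F^0,\mathcal G^0)$. Taking $\delta$ parallel to $\mathcal I_\Psi^{-1}c$ proves (b). ∎

The number $(c^T\Lambda\Lambda^*c)^{1/2}$ is both the largest value of $c^T\Lambda e$ over $\|e\|\le1$ and its standard deviation under unit white noise. Part (b) shows that, for fixed windows, nonsmooth estimators cannot improve the worst case. Part (a) covers singular value maximization over finitely many candidate windows, provided no comparison is tied at $e=0$.

**Definition 2.** The *loss* $\ell(\Psi)$ is the least $\lambda$ such that $\mathcal I\preceq\lambda^2\mathcal I_\Psi$, and is infinite if no such $\lambda$ exists. The worst-case loss of the best stack of size $M$ is

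$$\mathcal L_n(M,\kappa)\triangleq\sup\ \inf_{\Psi\subset H_0^2,\ \dim\Psi\le M}\ell(\Psi),$$

where the supremum is over all experiments on plants of dynamic range at most $\kappa$.

The windows in this definition are selected after the experiment is known. The loss is always at least one, and it is infinite for $M<3n$, since $\mathcal G^0$ then has fewer rows than columns.

## III. Window Design

For a real polynomial $\chi$ of degree $4k$, let

$$\Psi[\chi]\triangleq\{\psi\in H_0^2:\ \chi(\partial)\psi\in Z_{4k-2}\}.$$

Two choices are used:

$$\Psi_k\triangleq\Psi\big[(1-s^2)^{2k}\big],\qquad\Psi_\star\triangleq\Psi\big[\det\big(D(s)D(-s)^T\big)\big]. \tag{6}$$

The first is determined by $p$ alone. The second uses the plant and corresponds to $k=n$. The following lemma counts the windows.

**Lemma 2.** $\dim\Psi_k\le M_k$ *and* $\dim\Psi_\star\le M_n$.

*Proof.* The solutions of $\chi(\partial)\psi\in Z_{4k-2}$ are spanned by $4k$ homogeneous solutions and by the zero-state responses of the filters $s^j/\chi(s)$, $0\le j\le4k-2$, to the signals $p_l$. These filters have relative degree at least two. The solutions therefore form a subspace of $H^2$ of dimension at most $(4k-1)n+4k$. It remains to show that the four boundary conditions are independent on this subspace.

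The equation $\mathcal D\mathcal D^*\xi=0$ has a solution space of dimension $4n$. A solution in $(H_0^2)^n$ satisfies $\|\mathcal D^*\xi\|=0$ and vanishes. Hence the solutions attain all boundary data. Their components solve the homogeneous equation for $\Psi_\star$, which proves the second claim.

The same argument, applied to the scalar operator $1-\partial^2$, shows that the solutions of $(1-\partial^2)^2\psi=0$ attain all boundary data. This proves the first claim. ∎

The proof also provides an implementation once $[0,L]$ has been recorded. Each position is passed through the filters $s^j/(1-s^2)^{2k}$, and each output is corrected at the endpoints using $\mathrm e^{\pm t}$ and $t\mathrm e^{\pm t}$. The resulting functions, together with $4k-4$ fixed functions, span $\Psi_k$. They depend continuously on $p\in L^2$. By Lemma 1(a), a basis selected from them can be computed from $y$ instead of $p$ without changing the first-order error under finite-energy noise.

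## IV. Worst-Case Experiment Design

Fix $\kappa>1$ and an integer $k\ge1$ with $2k\le n$. Let

$$\rho\triangleq\mathrm e^{-\tau}=\frac{\kappa-1}{\kappa+1},\qquad N\triangleq\Big\lfloor\frac n{2k}\Big\rfloor,\qquad\mathcal W\triangleq\{r\in\mathbb C:r^{2k}=-1\}.$$

Let $R$ be the real orthogonal block diagonal matrix consisting of $N$ copies of the companion matrix of $x^{2k}+1$ and, if needed, an identity block. Each $r\in\mathcal W$ is an eigenvalue of $R$ with multiplicity $N$. The plant is

$$A_1=-I,\qquad A_2=-2(I-\rho R)^{-1}(I+\rho R),\qquad B=(I-\rho R)^{-1}. \tag{7}$$

It consists of unit oscillators coupled through damping and gyroscopic forces. Its inverse transfer matrix is

$$D(s)=(1+s)^2I-\rho(1-s)^2R.$$

Since $|1-s|\le|1+s|$ in the closed right half-plane, the plant is asymptotically stable. With $\gamma(\omega)\triangleq(1-\mathrm i\omega)/(1+\mathrm i\omega)$,

$$D(\mathrm i\omega)=(1+\mathrm i\omega)^2\big(I-\rho\gamma(\omega)^2R\big). \tag{8}$$

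Definition 1 therefore holds with the interval $[1-\rho,1+\rho]$, whose endpoints have ratio $\kappa$.

Let $\Omega\triangleq\{\omega\in\mathbb R:\gamma(\omega)^{4k}=-1\}$. The map $\gamma$ is a bijection from $\mathbb R$ onto the unit circle with $-1$ removed. Hence $\Omega$ has $4k$ elements, and $\Omega=-\Omega$. The map $\gamma^2$ sends $\Omega$ two-to-one onto $\mathcal W$, and the two frequencies with the same image have opposite values of $\gamma$.

Select real functions $g_1,\dots,g_n\in C_c^\infty(0,1)$ with disjoint supports and unit $L^2$ norm. The trajectory is

$$b_{l\omega}(t)\triangleq L^{-1/2}g_l(t/L)\mathrm e^{\mathrm i\omega t},\qquad p_l\triangleq\sum_{\omega\in\Omega}b_{l\omega},\qquad u\triangleq\mathcal Dp. \tag{9}$$

It is real and smooth, starts and ends at rest, and moves one coordinate at a time. A nonzero compactly supported function satisfies no nontrivial constant-coefficient homogeneous differential equation. Thus the $3n$ functions $p_l,\dot p_l,\ddot p_l$ are linearly independent, and (7) and (9) define an experiment.

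## V. Efficiency Analysis

The upper bounds are established first.

**Theorem 1.** *Every experiment satisfies $\ell(\Psi_\star)=1$. Provided the plant has dynamic range at most $\kappa$, it also satisfies $\ell(\Psi_k)\le\coth(k\tau)$ for every $k\ge1$.*

*Proof.* Let $f\in Z_2^n$, and equip $(H_0^2)^n$ with the inner product $[\xi,\eta]_D\triangleq\langle\mathcal D^*\xi,\mathcal D^*\eta\rangle$. By (4), $\|f\|_\Psi$ is the norm of the orthogonal projection of $\xi_f$ onto $\Psi^n$. Hence

$$\|f\|_\Psi^2=\|f\|_*^2-\min_{\xi\in\Psi^n}\|\xi_f-\xi\|_D^2. \tag{10}$$

The adjugate of $D(s)D(-s)^T$ has degree at most $4n-4$. Applying it to $\mathcal D\mathcal D^*\xi_f=f$ shows that $\xi_f\in\Psi_\star^n$. The first claim follows from (10).

For the second claim, let $[\xi,\eta]_0\triangleq a^2\langle(1-\partial^2)\xi,(1-\partial^2)\eta\rangle$, with $a$ as in Definition 1. Extension by zero and Plancherel's theorem give

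$$[\xi,\xi]_0\le[\xi,\xi]_D\le\kappa^2[\xi,\xi]_0.$$

Define $\mathcal A$ on $(H_0^2)^n$ by $[\mathcal A\xi,\eta]_0=[\xi,\eta]_D$. It is self-adjoint for both inner products, and its spectrum lies in $[1,\kappa^2]$. Furthermore, $a^2(1-\partial^2)^2\mathcal A\xi=\mathcal D\mathcal D^*\xi$. Since $1-\partial^2$ commutes with $\mathcal D\mathcal D^*$, induction gives

$$a^{2j}(1-\partial^2)^{2j}\mathcal A^j\xi_f=(\mathcal D\mathcal D^*)^{j-1}f,\qquad j\ge1.$$

For $1\le j\le k$, the components of $(1-\partial^2)^{2k}\mathcal A^j\xi_f$ thus lie in $Z_{4k-2}$. That is, $\mathcal A^j\xi_f\in\Psi_k^n$.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Since $\cosh\tau=(\kappa^2+1)/(\kappa^2-1)$, the polynomial

$$Q(x)\triangleq\frac1{\cosh(k\tau)}\,T_k\Big(\frac{\kappa^2+1-2x}{\kappa^2-1}\Big)$$

satisfies $Q(0)=1$ and $|Q|\le\operatorname{sech}(k\tau)$ on $[1,\kappa^2]$. The function $\xi\triangleq\xi_f-Q(\mathcal A)\xi_f$ lies in $\Psi_k^n$, and $\|\xi_f-\xi\|_D\le\operatorname{sech}(k\tau)\|f\|_*$. By (10), $\|f\|_{\Psi_k}\ge\tanh(k\tau)\|f\|_*$. ∎

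The lower bound uses the experiment of Section IV. All spaces are now complexified. The definitions of Section II then give $\|f_\delta\|_\Psi^2=\delta^*\mathcal I_\Psi\delta$ and $\|f_\delta\|_*^2=\delta^*\mathcal I\delta$ for complex $\delta$.

Let $X$ be the $4kn$-dimensional space of complex arrays $(x_{l\omega})$, where $1\le l\le n$ and $\omega\in\Omega$. Let $X_0\subset X$ consist of the arrays of the form $x_{l\omega}=\alpha_l+\beta_l\gamma(\omega)$. For $|r|=1$, define

$$|x|_r^2\triangleq\sum_{l,\omega}\frac{|x_{l\omega}|^2}{|1-\rho r\gamma(\omega)^2|^2},$$

and let $\Pi_r$ be the orthogonal projection onto $X_0$ for this norm. The following lemma shows that no nonzero array is nearly orthogonal to $X_0$ for all modes at once.

**Lemma 3.** *For every $x\in X$,*

$$\sum_{r\in\mathcal W}|\Pi_rx|_r^2\ge\operatorname{sech}^2(k\tau)\sum_{r\in\mathcal W}|x|_r^2. \tag{11}$$

*Proof.* Each array can be written uniquely as $x_{l\omega}=\alpha_l(w)+\gamma(\omega)\beta_l(w)$, where $w=\gamma(\omega)^2$ and $\alpha_l,\beta_l$ are functions on $\mathcal W$. With $\pi(\eta)\triangleq|1-\rho\eta|^{-2}$, the parallelogram law gives

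$$|x|_r^2=2\sum_l\sum_{w\in\mathcal W}\pi(rw)\big(|\alpha_l(w)|^2+|\beta_l(w)|^2\big).$$

The space $X_0$ corresponds to constant $\alpha_l$ and $\beta_l$. It is therefore enough to treat one function $\alpha$ on $\mathcal W$, with weights $\pi(rw)$, and its projection onto the constants.

For $r,w\in\mathcal W$, the product $rw$ is a $2k$-th root of unity. The matrix $P\triangleq[\pi(rw)]_{r,w\in\mathcal W}$ is circulant up to a permutation of its rows. Its singular values are the moduli of

$$\hat\pi_j\triangleq\sum_{\eta^{2k}=1}\pi(\eta)\eta^{-j},\qquad0\le j<2k.$$

The expansion $\pi(\eta)=(1-\rho^2)^{-1}\sum_{h\in\mathbb Z}\rho^{|h|}\eta^h$ yields

$$\frac{\hat\pi_j}{\hat\pi_0}=\frac{\rho^j+\rho^{2k-j}}{1+\rho^{2k}}=\frac{\cosh((k-j)\tau)}{\cosh(k\tau)}\ge\operatorname{sech}(k\tau).$$

Every row and column of $P$ sums to $\hat\pi_0$. Thus the squared weighted norms of $\alpha$ sum over $r$ to $\hat\pi_0\|\alpha\|_2^2$. The squared norms of its projections sum to

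$$\|P\alpha\|_2^2/\hat\pi_0\ge\operatorname{sech}^2(k\tau)\,\hat\pi_0\|\alpha\|_2^2.$$

This proves (11). ∎

The next lemma relates these arrays to signals on a long horizon. For $\mathbf x\in X\otimes\mathbb C^n$, with entries $\mathbf x_{l\omega}\in\mathbb C^n$, let

$$J\mathbf x\triangleq\sum_{l,\omega}(1+\mathrm i\omega)^2b_{l\omega}\mathbf x_{l\omega},\qquad|\mathbf x|^2\triangleq\sum_{l,\omega}\big\|(I-\rho\gamma(\omega)^2R)^{-1}\mathbf x_{l\omega}\big\|_2^2.$$

The first formula also defines $J$ on $X$. For $\mathbf x\in X_0\otimes\mathbb C^n$, write $\mathbf x_{l\omega}=\alpha_l+\beta_l\gamma(\omega)$ with $\alpha_l,\beta_l\in\mathbb C^n$, and let

$$f[\mathbf x]\triangleq\sum_l\big(\alpha_l(1+\partial)^2+\beta_l(1-\partial^2)\big)p_l.$$

The map $\mathbf x\mapsto f[\mathbf x]$ is linear and injective, and takes values in $Z_2^n$.

**Lemma 4.** *There are numbers $\epsilon_L\to0$ as $L\to\infty$ such that*

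$$\big|\,\|J\mathbf x\|_*-|\mathbf x|\,\big|\le\epsilon_L|\mathbf x|,\qquad\forall\mathbf x\in X\otimes\mathbb C^n,$$

$$\|f[\mathbf x]-J\mathbf x\|_*\le\epsilon_L|\mathbf x|,\qquad\forall\mathbf x\in X_0\otimes\mathbb C^n.$$

*Proof.* By (8) and Plancherel's theorem, $\|\mathcal D^*\xi\|\ge(1-\rho)\|\xi\|$. Hence $\|f\|_*\le\|f\|/(1-\rho)$ for every $L$.

The Gram matrix of the functions $b_{l\omega}$ tends to the identity by the Riemann–Lebesgue lemma. In addition, $\|\partial^jb_{l\omega}-(\mathrm i\omega)^jb_{l\omega}\|=O(1/L)$ for $j\le2$. The second estimate now follows from $(1+\mathrm i\omega)^2\gamma(\omega)=1+\omega^2$.

For the first estimate, let $|\mathbf x|=1$ and define

$$v_{l\omega}\triangleq(I-\rho\gamma(\omega)^2R)^{-1}\mathbf x_{l\omega},\qquad v\triangleq\sum_{l,\omega}b_{l\omega}v_{l\omega},\qquad\xi\triangleq\sum_{l,\omega}b_{l\omega}\big(D(\mathrm i\omega)^*\big)^{-1}v_{l\omega}.$$

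The space of arrays is finite-dimensional, so the following hold uniformly in $\mathbf x$:

$$\|v\|\to1,\qquad\|\mathcal Dv-J\mathbf x\|\to0,\qquad\|\mathcal D^*\xi-v\|\to0.$$

Since $\xi$ is smooth and compactly supported,

$$\frac{|\langle\mathcal D^*\xi,v\rangle|}{\|\mathcal D^*\xi\|}\le\|\mathcal Dv\|_*\le\|v\|.$$

Both outer terms tend to one, and hence so does $\|J\mathbf x\|_*$. ∎

The following theorem gives the lower bound and counts the parameter directions that it affects.

**Theorem 2.** *Let $2k\le n$ and $1<\lambda<\coth(k\tau)$. Provided $L$ is large enough, the experiment (7), (9) has the following property. For every $\Psi\subset H_0^2$ with $\dim\Psi\le M<4kn$, the matrix $\mathcal I-\lambda^2\mathcal I_\Psi$ has at least $\lfloor n/(2k)\rfloor(4kn-M)$ positive eigenvalues. In particular, $\ell(\Psi)>\lambda$.*

*Proof.* Fix $\mu$ with $\lambda<\mu<\coth(k\tau)$. Then $0<1-\mu^{-2}<\operatorname{sech}^2(k\tau)$. The arrays that the windows fail to detect form the subspace

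$$\mathcal N\triangleq\{\nu\in X:\langle\psi,J\nu\rangle=0,\ \forall\psi\in\Psi\},\qquad\dim\mathcal N\ge4kn-M.$$

By Lemma 3, the Hermitian forms

$$H_r(\nu)\triangleq|\Pi_r\nu|_r^2-(1-\mu^{-2})|\nu|_r^2,\qquad r\in\mathcal W,$$

have a positive definite sum. Let $\mathcal N_r\subset\mathcal N$ be a subspace of maximal dimension on which $H_r$ is positive definite. The form $H_r$ is nonpositive on a subspace of $\mathcal N$ of codimension $\dim\mathcal N_r$. These nonpositive subspaces have no common nonzero vector. Therefore

$$\sum_{r\in\mathcal W}\dim\mathcal N_r\ge\dim\mathcal N. \tag{12}$$

Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $R$, with eigenvalues $r_j$. Then $|\sum_jx_j\otimes v_j|^2=\sum_j|x_j|_{r_j}^2$ for all $x_j\in X$. Summing over the indices with $r_j\in\mathcal W$, consider

$$\boldsymbol\nu=\sum_j\nu_j\otimes v_j,\qquad\mathbf x=\sum_j(\Pi_{r_j}\nu_j)\otimes v_j,\qquad\nu_j\in\mathcal N_{r_j}.$$

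By (12), the vectors $\boldsymbol\nu$ form a space of dimension at least $N(4kn-M)$. For $\boldsymbol\nu\ne0$, the choice of $\mathcal N_r$ gives

$$c\triangleq|\mathbf x|^2/|\boldsymbol\nu|^2\ge1-\mu^{-2}>0.$$

Thus $\boldsymbol\nu\mapsto\mathbf x$ is injective. Since $\mathbf x$ is an orthogonal projection of $\boldsymbol\nu$,

$$|\mathbf x-c\boldsymbol\nu|^2=(1-c)|\mathbf x|^2\le\mu^{-2}|\mathbf x|^2.$$

The same windows act on all coordinates, so $J\boldsymbol\nu$ is orthogonal to $\Psi^n$. Lemma 4 then gives

$$\|f[\mathbf x]\|_\Psi=\|f[\mathbf x]-cJ\boldsymbol\nu\|_\Psi\le\|f[\mathbf x]-cJ\boldsymbol\nu\|_*\le\Big(\frac{1+\epsilon_L}\mu+\epsilon_L\Big)|\mathbf x|,$$

$$\|f[\mathbf x]\|_*\ge(1-2\epsilon_L)|\mathbf x|.$$

The number $\epsilon_L$ does not depend on $\Psi$. Hence, for all sufficiently large $L$ and every $\Psi$, these estimates imply $\|f[\mathbf x]\|_*>\lambda\|f[\mathbf x]\|_\Psi$ whenever $\mathbf x\ne0$.

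Each $f[\mathbf x]$ equals $f_\delta$ for a unique $\delta$. The real symmetric matrix $\mathcal I-\lambda^2\mathcal I_\Psi$ is thus positive definite on a complex subspace of dimension at least $N(4kn-M)$, and it has at least that many positive eigenvalues. ∎

If $M\le2kn$, the count in Theorem 2 is at least $n^2/2$. The loss then affects at least one sixth of the $3n^2$ parameter directions. The two bounds are combined in the following theorem.

**Theorem 3.** *Let $n\ge2$ and $\kappa>1$.*

*(a) If $M_k\le M<4kn$ for an integer $k\ge1$, then*

$$\mathcal L_n(M,\kappa)=\coth(k\tau).$$

*(b) If $3n\le M<4n\lfloor n/2\rfloor$, then*

$$\frac14\Big(1+\frac{n\kappa}M\Big)\le\mathcal L_n(M,\kappa)\le1+\frac{8n\kappa}M.$$

*If $M\ge4n^2+3n-4$, then $\mathcal L_n(M,\kappa)=1$.*

*(c) For $\lambda>1$, let $M^*$ be the least $M$ with $\mathcal L_n(M,\kappa)\le\lambda$, and let $k_\lambda\triangleq\lceil\operatorname{arcoth}(\lambda)/\tau\rceil$. Then*

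$$\max\big\{3n,\ 4n\min\{k_\lambda-1,\lfloor n/2\rfloor\}\big\}\le M^*\le M_{\min\{k_\lambda,n\}}.$$

*Consequently, $M^*=\Theta(n\min\{n,\kappa\})$, with constants that depend only on $\lambda$.*

*Proof.* In (a), the inequality $M_k<4kn$ gives $n\ge4k-3$. Together with $n\ge2$, this implies $n\ge2k$. Lemma 2 and Theorems 1 and 2 then give equality.

For (b), use

$$\max\{1,1/x\}\le\coth x\le1+1/x,\qquad\frac{\kappa-1}2\le\frac1\tau\le\frac\kappa2.$$

The lower bound follows from Theorem 2 with $k=\lfloor M/(4n)\rfloor+1$, which satisfies $k\le n/2$ and $k\le M/n$. The upper bound follows from Theorem 1 with $k=\max\{1,\lfloor M/(8n)\rfloor\}$, which satisfies $M_k\le M$ and $k\ge M/(16n)$. The last statement in (b) follows from $\ell(\Psi_\star)=1$.

For (c), $k_\lambda$ is the least positive integer with $\coth(k\tau)\le\lambda$. The upper bound follows by using $\Psi_{k_\lambda}$ or $\Psi_\star$. The lower bound follows from the rank requirement and from Theorem 2 with $k=\min\{k_\lambda-1,\lfloor n/2\rfloor\}$, when this integer is positive. The order of $M^*$ follows from the bounds on $1/\tau$. ∎

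## VI. Numerical Example

Table I evaluates Theorem 3 for $n=100$ and $\kappa=100$, the dynamic range of an oscillator with one percent damping. The entries are values of the formulas and involve no simulation.

**Table I.** Worst-case loss of the best history stack.

| Stack size $M$ | $\mathcal L_{100}(M,100)$ |
|---|---|
| 300–399 | 50.005 |
| 704–799 | 25.01 |
| 1916–1999 | 10.03 |
| 3936–3999 | 5.07 |
| 9996–9999 | 2.16 |
| at least 40296 | 1 |

In this example, a full-rank stack of minimal size can be fifty times less accurate than the complete record, even with the best windows and weights. For $n=2$, the dimension simulated in [4], six or seven entries have worst-case loss exactly $(\kappa+\kappa^{-1})/2$, while eighteen suitable entries lose nothing.

## VII. Conclusion

This paper bounds the small-noise accuracy of history stacks built from scalar windows for fully actuated second order linear systems. The bounds coincide whenever $n\ge2$ and $M_k\le M<4kn$, and they determine the order of the stack size needed for any fixed loss above one. The loss comes from sharing each window among all coordinates. Indeed, by (10), the $3n^2$ scalar equations obtained from the vector test functions $\xi_f$, with $f$ ranging over a basis of $Z_2^n$, lose nothing.

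Some questions remain open. The least stack size that keeps the loss bounded as $\kappa\to\infty$ is located only between $4n\lfloor n/2\rfloor$ and $4n^2+3n-4$. The results do not cover underactuated plants, process noise, effects beyond first order in the noise, or window selection that is discontinuous at zero noise.
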